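\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Reliability Bounds for Compromise Decisions\\ in Convex Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compromise decision merges $m$ independent replications of a stochastic program, each with $n$ samples. It minimizes the average sampled objective plus a quadratic penalty of weight $\rho$ centered at the average solution. Diao and Sen measure its reliability by the mean and variance of the pessimistic distance from the $\epsilon$-optimal set of the compromise problem to that of the true problem. For $\rho$ of order at least $n$, they bound the variance by $O(1/(mn^{\lambda})+1/n^{2\lambda})$ with $\lambda<1/2$, which does not vanish as $m$ grows. We prove that the worst-case variance has exact order $\min\{1/(m\sqrt n),1/n\}$. More generally, we determine the worst-case mean and variance up to constant factors for all $m$, $n$ and $\rho$. We do so in each fixed dimension $p\ge 2$ and, for Lipschitz costs, uniformly over all dimensions. When $m\ge n$ and $\rho\ge1$, the fixed-dimensional rates hold with constants free of the dimension. We also show that cutting-plane models add a variance term of exact order $\rho^{-2}$, and we improve the variance bound for Stochastic Decomposition to $O(1/(mn))$.
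\end{abstract}

\section{Motivation}\label{sec:intro}

Stochastic programs of realistic size are usually solved by sampling, so two runs of one method recommend different decisions. A user who can afford several runs needs a way to merge them, and wants to know how much the merged decision still varies. We study this question for the convex program
\begin{equation}\label{eq:sp}
\min_{x\in X}\ f(x)\triangleq\E[F(x,\tilde\xi)],\qquad X\subset\R^p .
\end{equation}

A single run of sample average approximation (SAA) is well understood. Uniform and localized deviation bounds control its error in terms of the metric entropy of the feasible or near-optimal set \cite{SDR,OT}. Some dependence on the dimension is unavoidable \cite{SSSS,Feldman,BL}, and Carmon, Livni and Yehudayoff \cite{CLY} show that $\tilde O(p/\epsilon+1/\epsilon^2)$ samples make every $\epsilon$-optimal SAA solution $O(\epsilon)$-optimal for \eqref{eq:sp}. Stability arguments give dimension-free bounds when SAA is regularized around a fixed center and solved to high accuracy \cite{SSSS,KZ,LT,NN}.

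For several runs, the simplest merging rule is to average the solutions. Zhang, Duchi and Wainwright \cite{ZDW} and Rosenblatt and Nadler \cite{RN} analyze this rule under smoothness and curvature assumptions. Birge \cite{Birge} identifies high-dimensional models in which it outperforms SAA on the pooled sample. Sen and Liu \cite{SL} proposed to merge the objective estimates as well. Their procedure has two steps.
\begin{itemize}
\item \textsl{Replication} step. For $i=1,\dots,m$, draw $n$ samples, form their SAA objective $f_i$, and compute an $\epsilon$-optimal solution $\hat x_i$ of $\min_X f_i$.
\item \textsl{Aggregation} step. Put $\bar f=\frac1m\sum_i f_i$ and $\bar x=\frac1m\sum_i\hat x_i$, and return an $\epsilon$-optimal solution of the compromise problem
\begin{equation}\label{eq:compromise}
\min_{x\in X}\ \bar f(x)+\frac\rho2\|x-\bar x\|^2 .
\end{equation}
\end{itemize}

The closest earlier work is that of Diao and Sen \cite{DS}. Let $N=mn$, and let $\Delta_N$ be the largest distance from an $\epsilon$-optimal solution of \eqref{eq:compromise} to the $\epsilon$-optimal set of \eqref{eq:sp}. For convex H\"older continuous costs, $\rho\ge Kn$ with $K>0$ fixed, and any $\lambda\in(0,\frac12)$, their main result \cite[Theorems 3.6 and 3.7]{DS} is
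\begin{equation}\label{eq:DS}
\E[\Delta_N]=O\Big(\frac1{n^\lambda}\Big),\qquad
\Var[\Delta_N]=O\Big(\frac1{mn^\lambda}+\frac1{n^{2\lambda}}\Big),
\end{equation}
with constants that grow with $p$. We know of no later improvement. The other results above concern the optimality gap or the error of a single solution, and do not determine the variance of $\Delta_N$.

Compromise decisions were designed to reduce variance, yet the variance bound in \eqref{eq:DS} is never smaller than $n^{-2\lambda}$. This is already the order of the second moment for one replication. We therefore ask:
\begin{enumerate}
\item Does replication reduce the variance of $\Delta_N$, and at what exact rate?
\item How do the mean and variance depend on $\rho$, and when are they free of the dimension?
\item Do the answers change when each $f_i$ is replaced by the model that an algorithm builds?
\end{enumerate}

Section \ref{sec:background} gives the assumptions and standard tools. Section \ref{sec:upper} states the main theorem and proves its upper bounds, and Section \ref{sec:lower} proves the matching lower bounds. Sections \ref{sec:cuts} and \ref{sec:sd} treat cutting-plane methods and Stochastic Decomposition (SD).

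\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\B(x,s)$ for the closed ball of radius $s$ about $x$, and $a_+=\max\{a,0\}$. For a function $\phi$ on $X$, we put $\osc(\phi)=\sup_X\phi-\inf_X\phi$. Its $\epsilon$-optimal set is $\{x\in X:\phi(x)\le\min_X\phi+\epsilon\}$. The letters $C$ and $c$ denote positive constants that depend only on $\epsilon$ and may change from line to line. The symbol $\asymp$ means equality up to constant factors.

\begin{definition}[Pessimistic distance \cite{EN,DS}]
For nonempty sets $A,A'\subset\R^p$, let $\Delta(A,A')=\sup_{x\in A}\dist(x,A')$.
\end{definition}

Thus $\Delta_N=\Delta(\hat X_{N,\rho,\epsilon},X^*_\epsilon)$, where $\hat X_{N,\rho,\epsilon}$ and $X^*_\epsilon$ are the $\epsilon$-optimal sets of \eqref{eq:compromise} and \eqref{eq:sp}. Our rates are expressed through
\[
b=\frac1{\sqrt{\min\{\rho,n\}}},\qquad b_\infty=\frac1{\sqrt{\min\{\rho,n,m\}}}.
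\]

\subsection{Contributions}

Theorem \ref{thm:main} gives the exact order of the worst-case mean and variance of $\Delta_N$ for all $(m,n,\rho)$. Table \ref{tab:summary} compares its consequences, and those of Sections \ref{sec:cuts} and \ref{sec:sd}, with \cite{DS}. In the first row the procedure is unchanged and the assumptions on the costs are no stronger. The sum in \eqref{eq:DS} becomes a minimum, and the exponent reaches $\frac12$.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
Setting & Diao and Sen \cite{DS}, $\lambda<\frac12$ & This paper\\
\hline
SAA, fixed $p$, $\rho\ge Kn$ & $\big(\frac1{n^\lambda},\ \frac1{mn^\lambda}+\frac1{n^{2\lambda}}\big)$ & $\big(\frac1{\sqrt n},\ \min\{\frac1{m\sqrt n},\frac1n\}\big)$\\
\hline
SAA, fixed $p$, $\rho\le N^{-1/2}$ & no vanishing bound & $\big(\frac1{\sqrt{mn}},\ \frac1{mn}\big)$\\
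\hline
SAA, all $p$, $\rho\ge Kn$ & grows with $p$ & $\big(\frac1{\sqrt n}+\frac1{\sqrt m},\ \frac1{m\sqrt n}+\frac1{m^{3/2}}\big)$\\
\hline
Cutting planes, fixed $p$, $\rho\ge Kn$ & as in the first row & $\big(\frac1{\sqrt n},\ \min\{\frac1{m\sqrt n},\frac1n\}+\frac1{\rho^2}\big)$\\
\hline
SD, fixed $p$, $\rho\ge Kn^2$ & $\big(\frac1n,\ \frac1{mn}+\frac1{n^2}\big)$ & $\big(\frac1n,\ \frac1{mn}\big)$\\
\hline
\end{tabular}
\caption{Orders of the (mean, variance) of the pessimistic distance at fixed $\epsilon$. Our first four rows have matching lower bounds. The last three rows concern Lipschitz costs, and the fourth requires Lipschitz cuts and $\rho\ge16/\epsilon^2$.}
\label{tab:summary}
\end{table}

Reaching the exponent $\frac12$ is a routine use of chaining, and the upper bounds for $\rho\le1$ are also elementary. The main work lies in the variance bounds for $\rho\ge1$ and in the lower bounds. Chaining gives a variance of order $1/n$, and bounded differences can give only $1/m$. To do better, we show that $\Delta_N$ responds to $\bar x$ only along directions in which a replication can hardly overshoot $\bar x$. A bounded centered random variable with a small positive part has a small variance, so $\bar x$ fluctuates unusually little in those directions.

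\section{Background on Sample Complexity: Level Sets and Concentration}\label{sec:background}

\begin{assumption}\label{as:cost}
The set $X\subset\R^p$ is nonempty, compact and convex, with diameter at most $1$, and $\epsilon\in(0,1)$. For each $x$, $F(x,\tilde\xi)$ is integrable. There is $\gamma\in(0,1]$ such that, for each $\xi$, the function $F(\cdot,\xi)$ is convex on $X$ and $|F(x,\xi)-F(y,\xi)|\le\|x-y\|^\gamma$.
\end{assumption}

\begin{assumption}\label{as:sample}
We have $m\ge2$ and $n\ge1$, and the $N$ samples are i.i.d.\ copies of $\tilde\xi$. Every replication selects its $\epsilon$-optimal solution $\hat x_i$ by the same measurable rule, using its own samples and possibly its own independent randomness.
\end{assumption}

The normalization loses nothing. For diameter $D$ and H\"older constant $L$, divide $x$ and $\Delta_N$ by $D$, divide $F$ and $\epsilon$ by $LD^\gamma$, and multiply $\rho$ by $D^{2-\gamma}/L$. If then $\epsilon\ge1$, we have $X^*_\epsilon=X$ and $\Delta_N=0$. An \emph{instance} consists of $X$, $F$, the law of $\tilde\xi$ and a selection rule that satisfy both assumptions.

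The first lemma is a form of the known Lipschitz stability of $\epsilon$-optimal sets \cite{EN,RW}.

\begin{lemma}\label{lem:level}
Let $\phi$ be continuous and convex on $X$, with a minimizer $x_\phi$ and $\epsilon$-optimal set $A\subset\B(x_\phi,R)$. Then
\[
\dist(x,A)\le\frac R\epsilon\big(\phi(x)-\min\phi-\epsilon\big)_+\qquad(x\in X).
\]
If $\phi'$ is continuous with $\epsilon$-optimal set $A'$, then $\Delta(A',A)\le\frac R\epsilon\osc(\phi-\phi')$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:level}.
\end{proof}

We use the Efron--Stein and bounded difference inequalities in the following forms.

\begin{theorem}[{\cite[Theorem 3.1, Corollary 3.2, Theorem 6.2]{BLM}}]\label{thm:ES}
Let $Z$ be a bounded function of finitely many independent inputs.
\begin{enumerate}
\item If $Z_i$ is a function of all inputs but the $i$th, then $\Var[Z]\le\sum_i\E(Z-Z_i)^2$.
\item If $Z^{(i)}$ is obtained by resampling the $i$th input, then $\Var[Z]\le\sum_i\E(Z-Z^{(i)})_+^2$.
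\item If changing the $i$th input changes $Z$ by at most $c_i$, then $\Var[Z]\le\frac14\sum_ic_i^2$ and $\Pr\{Z\ge\E Z+t\}\le\exp(-2t^2/\sum_ic_i^2)$ for $t>0$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:chain}
Let $\omega$ be the oscillation of $\frac1k\sum_{j=1}^kF(\cdot,\tilde\xi_j)-f$ for $k$ i.i.d.\ samples. Under Assumption \ref{as:cost}, $(\E\omega^2)^{1/2}\le C_0\sqrt{p/(\gamma k)}$ with an absolute constant $C_0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:chain}.
\end{proof}

\section{Sample Complexity of Compromise Decisions: Upper Bounds}\label{sec:upper}

The following theorem is our main result. Its proof is completed at the end of Section \ref{sec:lower}.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,\frac1{10}]$. The following hold for all $m\ge2$, $n\ge1$ and $\rho>0$.
\begin{enumerate}
\item Fix $p\ge2$ and $\gamma\in(0,1]$. With suprema over all instances, and constants depending only on $(\epsilon,p,\gamma)$,
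\[
\sup\E[\Delta_N]\asymp\begin{cases}\rho+N^{-1/2},&\rho\le1,\\ b,&\rho\ge1,\end{cases}
\qquad
\sup\Var[\Delta_N]\asymp\begin{cases}\rho^2/m+1/N,&\rho\le1,\\ \min\{b/m,\,b^2\},&\rho\ge1.\end{cases}
\]
\item Let $\gamma=1$. With suprema over all instances in all dimensions, and constants depending only on $\epsilon$,
\[
\sup\E[\Delta_N]\asymp\begin{cases}1,&\rho\le1,\\ b_\infty,&\rho\ge1,\end{cases}
\qquad
\sup\Var[\Delta_N]\asymp\begin{cases}\rho^2/m+1/N,&\rho\le1,\\ b_\infty/m,&\rho\ge1.\end{cases}
\]
\end{enumerate}
The upper bounds hold for every $\epsilon\in(0,1)$ and $p\ge1$.
\end{theorem}

\subsection{The Pessimistic Distance as a Function of Model and Center}

To cover algorithms later, we allow general models and targets. Let $\G$ be the set of continuous convex functions $g$ on $X$ with $\osc(g)\le1$. Fix a nonempty compact convex set $T\subset X$, and put
\[
d(x)=\dist(x,T),\qquad \ell_u(x)=\ip ux-\max_{y\in T}\ip uy,\qquad\text{so that}\quad d(x)=\max_{\|u\|\le1}\ell_u(x).
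\]
For $g\in\G$ and $z\in X$, let $v_g(z)$ and $P_g(z)$ be the minimum and the minimizer of $g+\frac\rho2\|\cdot-z\|^2$ over $X$. Define
\begin{gather*}
q_{g,z}(x)=g(x)+\tfrac\rho2\|x-z\|^2-v_g(z)-\epsilon,\\
S(g,z)=\{x\in X:q_{g,z}(x)\le0\},\qquad \Psi(g,z)=\max_{x\in S(g,z)}d(x).
\end{gather*}
For $T=X^*_\epsilon$ we have $\Delta_N=\Psi(\bar f,\bar x)$. We also set
\[
r=\sqrt{2\epsilon/\rho},\qquad \Lambda=r/\epsilon=\sqrt{2/(\epsilon\rho)}.
\]

\begin{lemma}\label{lem:basic}
Let $g,g'\in\G$, let $x,y,z,z'\in X$, and write $P=P_g(z)$.
\begin{enumerate}
\item[(a)] $S(g,z)\subset\B(P,r)\cap\B(z,2/\sqrt\rho)$. Hence $|\Psi(g,z)-d(z)|\le2/\sqrt\rho$.
\item[(b)] $\dist(x,S(g,z))\le\Lambda\,q_{g,z}(x)_+$ and $|q_{g,z}(x)-q_{g',z}(x)|\le\osc(g-g')$.
\item[(c)] $|\Psi(g,z)-\Psi(g',z)|\le\min\{\Lambda,1/\epsilon\}\osc(g-g')$ and $|\Psi(g,z)-\Psi(g,z')|\le\rho\|z-z'\|/\epsilon$.
\item[(d)] $\rho\ip{z-P}{y-P}\le g(y)-g(P)$ and $v_g(z')-v_g(z)\ge\rho\ip{z-P}{z'-z}$.
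\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

By (c), $\Psi$ is continuous, so $\Delta_N$ is measurable. These facts already settle the mean in fixed dimension and the variance for small $\rho$.

\begin{theorem}\label{thm:easy}
Suppose that Assumptions \ref{as:cost} and \ref{as:sample} hold. For all $\rho>0$ and $t>0$,
\begin{gather}
(\E[\Delta_N^2])^{1/2}\le\min\Big\{\frac{C_0}\epsilon\sqrt{\frac p{\gamma N}}+\frac\rho{2\epsilon},\ \ \frac{C_0}\epsilon\sqrt{\frac p{\gamma n}}+\frac2{\sqrt\rho}\Big\},\label{eq:mean}\\
\Pr\Big\{\Delta_N\ge\frac{C_0\sqrt{p/\gamma}+t}{\epsilon\sqrt n}+\frac2{\sqrt\rho}\Big\}\le e^{-mt^2/2},\label{eq:tail}\\
\Var[\Delta_N]\le\frac2{\epsilon^2}\Big(\frac{\rho^2}m+\frac1N\Big).\label{eq:smallrho}
\end{gather}
\end{theorem}
\begin{proof}
Lemma \ref{lem:level} with $\phi=f$ and $R=1$ gives $\Delta_N\le(\osc(\bar f-f)+\rho/2)/\epsilon$. It also gives $d(\hat x_i)\le\omega_i/\epsilon$, where $\omega_i=\osc(f_i-f)$. Let $\bar\omega=\frac1m\sum_i\omega_i$. Convexity of $d$ and Lemma \ref{lem:basic}(a) yield
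\begin{equation}\label{eq:path}
\Psi(g,\bar x)\le\bar\omega/\epsilon+2/\sqrt\rho\qquad\text{for every }g\in\G.
\end{equation}
Now \eqref{eq:mean} follows from Lemma \ref{lem:chain}. Changing one sample changes $\bar\omega$ by at most $2/N$, so Theorem \ref{thm:ES}.3 gives \eqref{eq:tail}.

For \eqref{eq:smallrho}, let $\mu=\E\hat x_1$ and $Z=\Psi(\bar f,\mu)$. By Lemma \ref{lem:basic}(c), changing one sample changes $Z$ by at most $2/(\epsilon N)$, so $\Var[Z]\le1/(\epsilon^2N)$. The same lemma gives $\E(\Delta_N-Z)^2\le\rho^2\E\|\bar x-\mu\|^2/\epsilon^2\le\rho^2/(\epsilon^2m)$. Finally, $\Var[\Delta_N]\le2\Var[Z]+2\E(\Delta_N-Z)^2$.
\end{proof}

The corresponding tail bound in \cite[Theorem 3.6]{DS} has the form $m\exp(-\Theta(t^2))$, which weakens as $m$ grows.

\subsection{Variance in Fixed Dimension}

For the rest of this section, $\rho\ge1$. We first identify the directions in which replications vary little.

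\begin{definition}[Outward vector]
Let $\kappa=10/\sqrt\epsilon$. A vector $w$ is \emph{outward at} $x\in X$ if $\|w\|\le\kappa$ and there is $u$ with $\|u\|\le1$ such that
\[
\ip w{y-x}\le2\Lambda+\ell_u(y)_+\qquad\text{for all }y\in X.
\]
\end{definition}

For a random point $Y\in X$, define
\[
\beta(Y)=\sup_{\|u\|\le1}\E[\ell_u(Y)_+],\qquad\text{and note that}\quad \beta(Y)\le\E[d(Y)].
\]

\begin{lemma}\label{lem:outvar}
Let $Y\in X$ have mean $\mu$, and let the fixed vector $w$ be outward at $x$. Then
\[
\E\ip w{Y-\mu}^2\le C\big(\rho^{-1/2}+\|x-\mu\|+\beta(Y)\big).
\]
\end{lemma}
\begin{proof}
The variable $V=\ip w{Y-\mu}$ is centered and $|V|\le\kappa$. Hence $\E V^2\le\kappa\E|V|=2\kappa\E V_+$. By definition, $V_+\le2\Lambda+\ell_u(Y)_++\kappa\|x-\mu\|$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $g\in\G$, $x,z\in X$, $\|u\|\le1$ and $0\le\lambda\le2\Lambda$.
\begin{enumerate}
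\item[(i)] If $\ell_u(x)\ge0$, then $u$ is outward at $x$.
\item[(ii)] The vector $\lambda\rho(z-P_g(z))$ is outward at $P_g(z)$.
\item[(iii)] The vector $u-\lambda\rho(x-z)$ is outward at $x$ if $\|x-z\|\le3/\sqrt\rho$ and
\begin{equation}\label{eq:foc}
\ip{u-\lambda\rho(x-z)}{y-x}\le\lambda\big(g(y)-g(x)\big)\qquad\text{for all }y\in X.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
All three vectors have norm at most $1+6\Lambda\sqrt\rho=1+6\sqrt{2/\epsilon}\le\kappa$, using Lemma \ref{lem:basic}(a) for (ii). For (i), $\ip u{y-x}=\ell_u(y)-\ell_u(x)\le\ell_u(y)$. For (ii) and (iii), Lemma \ref{lem:basic}(d) and \eqref{eq:foc} bound the relevant inner product by $\lambda\osc(g)\le2\Lambda$.
\end{proof}

The function $\Psi(g,\cdot)$ need not be convex or smooth, since $S(g,z)$ deforms as $z$ moves. Nevertheless, its increments are controlled by outward vectors with no remainder.

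\begin{lemma}\label{lem:increment}
Let $g\in\G$ and $z,z'\in X$. There is $\nu=w_1+w_2-w_3$ such that
\[
|\Psi(g,z)-\Psi(g,z')|\le|\ip\nu{z-z'}|,
\]
where each $w_k$ is outward at a point within distance $2/\sqrt\rho+\|z-z'\|$ of both $z$ and $z'$.
\end{lemma}
\begin{proof}
We take the worst direction $u$ at one center and use a Lagrange multiplier for that direction at the other.

\noindent\textbf{(Step 1: The multiplier.)} By symmetry, assume $\Psi(g,z)\ge\Psi(g,z')$. Choose $x\in S(g,z)$ and $\|u\|\le1$ with $\Psi(g,z)=d(x)=\ell_u(x)$. Let $x'$ maximize $\ip u\cdot$ over $S(g,z')$. Slater's condition holds because $q_{g,z'}(P_g(z'))=-\epsilon$. Hence there is $\lambda\ge0$ such that $\lambda q_{g,z'}(x')=0$ and $x'$ maximizes $\ip u\cdot-\lambda q_{g,z'}$ over $X$. Comparing $x'$ with $P_g(z')$ gives $\lambda\epsilon\le\ip u{x'-P_g(z')}\le r$, so $\lambda\le\Lambda$. The first-order condition for $x'$ is \eqref{eq:foc} with $(x',z')$ in place of $(x,z)$.

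\noindent\textbf{(Step 2: The increment.)} Use $\Psi(g,z')\ge\ell_u(x')$ and the first-order condition with $y=x$:
\[
\Psi(g,z)-\Psi(g,z')\le\ip u{x-x'}\le\lambda\big[g(x)-g(x')+\rho\ip{x'-z'}{x-x'}\big].
\]
Since $x-x'=(x-z)-(x'-z')+(z-z')$, we have
\[
\ip{x'-z'}{x-x'}\le\tfrac12\|x-z\|^2-\tfrac12\|x'-z'\|^2+\ip{x'-z'}{z-z'}.
\]
The bracket is therefore at most
\[
q_{g,z}(x)-q_{g,z'}(x')+v_g(z)-v_g(z')+\rho\ip{x'-z'}{z-z'}.
\]
Now $q_{g,z}(x)\le0$ and $\lambda q_{g,z'}(x')=0$. By Lemma \ref{lem:basic}(d), the increment is at most $\ip\nu{z-z'}$ with
\[
\nu=\lambda\rho(z-P_g(z))+\lambda\rho(x'-z')=u+\lambda\rho(z-P_g(z))-\big(u-\lambda\rho(x'-z')\big).
\]
By Lemma \ref{lem:three}, the three vectors on the right are outward at $x$, $P_g(z)$ and $x'$. Lemma \ref{lem:basic}(a) locates these points.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $(g_i,\hat x_i)$, $i=1,\dots,m$, be i.i.d.\ in $\G\times X$, with averages $(\bar g,\bar x)$. If $m\ge2$ and $\rho\ge1$, then
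\[
\Var[\Psi(\bar g,\bar x)]\le\frac{Cp}m\Big(\frac1{\sqrt\rho}+\E[d(\hat x_1)]+\frac1m\Big).
\]
\end{theorem}
\begin{proof}
We delete one replication at a time. Each deletion acts along its own direction, and the trace identity for leverage scores lets us sum over these directions.

\noindent\textbf{(Step 1: Deletion.)} Let $(\bar g^{-i},\bar x^{-i})$ be the averages of the other $m-1$ pairs. Put $Z=\Psi(\bar g,\bar x)$, $Z_i=\Psi(\bar g^{-i},\bar x^{-i})$ and $a_i=\hat x_i-\bar x$. Then $\osc(\bar g-\bar g^{-i})\le2/m$, and
\[
\bar x-\bar x^{-i}=\frac{a_i}{m-1}=\frac{\hat x_i-\bar x^{-i}}m
\]
has norm at most $1/m$. Let $\nu_i$ be given by Lemma \ref{lem:increment} for $(\bar g,\bar x,\bar x^{-i})$. With Lemma \ref{lem:basic}(c),
\begin{equation}\label{eq:delete}
|Z-Z_i|\le\frac{|\ip{\nu_i}{a_i}|}{m-1}+\frac{2\Lambda}m.
\end{equation}

\noindent\textbf{(Step 2: Summation.)} Fix the realization and let $M=\sum_ja_ja_j^\top$. Apply Lemma \ref{lem:outvar} to the three components of $\nu_i$, with $Y$ uniform on $\hat x_1,\dots,\hat x_m$. This gives
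\[
\nu_i^\top M\nu_i\le CmV\quad\text{for all }i,\qquad V=\frac1{\sqrt\rho}+\frac1m+\frac1m\sum_jd(\hat x_j).
\]
Each $a_i$ lies in the range of $M$, so $\ip{\nu_i}{a_i}^2\le(\nu_i^\top M\nu_i)(a_i^\top M^\dagger a_i)$, where $M^\dagger$ is the pseudoinverse. Also $\sum_ia_i^\top M^\dagger a_i=\operatorname{rank}M\le p$. Thus \eqref{eq:delete} implies
\[
\sum_i(Z-Z_i)^2\le\frac{CpmV}{(m-1)^2}+\frac{8\Lambda^2}m\le\frac{CpV}m.
\]
Theorem \ref{thm:ES}.1 finishes the proof.
\end{proof}

\subsection{Variance in Arbitrary Dimension}

The dimension enters Theorem \ref{thm:fixed} through $\E[d(\hat x_1)]$ and through the rank of $M$. We remove the first dependence by using $\beta(\hat x_1)$ instead. The proof linearizes the sampled costs at one deterministic point, an idea used at the true minimizer in \cite{GJN,CLY}. Here the point is a conditional mean.

\begin{lemma}\label{lem:beta}
Suppose that Assumptions \ref{as:cost} and \ref{as:sample} hold with $\gamma=1$, and let $T=X^*_\epsilon$. Then $\beta(\hat x_1)\le2/(\epsilon\sqrt n)$.
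\end{lemma}
\begin{proof}
Fix $\|u\|\le1$ and a minimizer $x^*$ of $f$. We may assume that the event $A=\{\ell_u(\hat x_1)>0\}$ has probability $\alpha>0$. Put $y=\E[\hat x_1\mid A]\in X$. Since $\ell_u$ is affine, Lemma \ref{lem:level} gives
\begin{equation}\label{eq:beta}
\E[\ell_u(\hat x_1)_+]=\alpha\ell_u(y)\le\alpha d(y)\le\frac\alpha\epsilon\big(f(y)-f(x^*)-\epsilon\big)_+.
\end{equation}
Let $s(\xi)$ be the least-norm subgradient at $y$ of the convex $1$-Lipschitz extension $x\mapsto\min_{x'\in X}\{F(x',\xi)+\|x-x'\|\}$. It is measurable and $\|s(\xi)\|\le1$. Let $s_1$ be its average over the first replication. Then
\[
f_1(y)+\ip{s_1}{\hat x_1-y}\le f_1(\hat x_1)\le f_1(x^*)+\epsilon,
\]
and so
\[
f(y)-f(x^*)-\epsilon\le\big|(f_1-f)(y)-(f_1-f)(x^*)\big|+\|s_1-\E s_1\|-\ip{\E s_1}{\hat x_1-y}.
\]
Multiply by the indicator of $A$ and take expectations. The last term vanishes by the choice of $y$. Each of the first two has second moment at most $1/n$. Hence $\alpha(f(y)-f(x^*)-\epsilon)\le2/\sqrt n$, and \eqref{eq:beta} gives the claim.
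\end{proof}

\begin{theorem}\label{thm:free}
In the setting of Theorem \ref{thm:fixed}, let $\tau=\beta(\hat x_1)+\rho^{-1/2}+m^{-1/2}$. Then, in every dimension,
\[
\E[\Psi(\bar g,\bar x)]\le2\tau,\qquad \Var[\Psi(\bar g,\bar x)]\le C\tau/m.
\]
\end{theorem}
\begin{proof}
Let $\mu$ and $\Sigma$ be the mean and covariance of $\hat x_1$. Since $d(\mu)=\max_{\|u\|\le1}\E\ell_u(\hat x_1)\le\beta(\hat x_1)$ and $\E\|\bar x-\mu\|\le m^{-1/2}$, the bound on the mean follows from Lemma \ref{lem:basic}(a).

For the variance we need one direction that serves all $m$ replications. Step 1 bounds the fluctuation along a random outward vector. Step 2 treats very large $\rho$. Steps 3 and 4 treat the remaining $\rho$ by replacing the constraint $q\le0$ with the classical exponential penalty \cite{Bertsekas}.

\noindent\textbf{(Step 1: Random directions.)} Let $(g_i',\hat x_i')$ be independent copies of the pairs, and now put $a_i=\hat x_i-\hat x_i'$ and $M=\frac1m\sum_ia_ia_i^\top$. The matrices $a_ia_i^\top$ are i.i.d., with mean $2\Sigma$ and Frobenius norm at most $1$. Hence $\E\|M-2\Sigma\|_F\le m^{-1/2}$, and
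\[
V=\rho^{-1/2}+\beta(\hat x_1)+\|\bar x-\mu\|+\|M-2\Sigma\|_F\qquad\text{satisfies}\qquad \E V\le2\tau.
\]
For each realization, Lemma \ref{lem:outvar} applied to the law of $\hat x_1$ shows that
\begin{equation}\label{eq:M}
w^\top Mw\le2w^\top\Sigma w+\kappa^2\|M-2\Sigma\|_F\le CV
\end{equation}
for every $w$ that is outward at a point of $\B(\bar x,3/\sqrt\rho)$.

\noindent\textbf{(Step 2: The case $\rho>\epsilon m^{3/2}$.)} Choose $\|u\|\le1$ with $d(\bar x)=\ell_u(\bar x)$. Then $u$ is outward at $\bar x$, and $d(\bar x)-d(\bar x-a_i/m)\le\ip u{a_i}/m$. Theorem \ref{thm:ES}.2 and \eqref{eq:M} give $\Var[d(\bar x)]\le C\tau/m$. By Lemma \ref{lem:basic}(a),
\[
\Var[\Psi(\bar g,\bar x)]\le2\Var[d(\bar x)]+8/\rho\le C\tau/m.
\]

\noindent\textbf{(Step 3: Penalization when $1\le\rho\le\epsilon m^{3/2}$.)} Let $\eta=1/(m\sqrt\epsilon)$, so that $\eta\le\rho^{-1/2}$. Define
\[
\pi_{g,z}(y)=\exp\big(\Lambda q_{g,z}(y)/\eta\big),\qquad
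\tilde\Psi(g,z)=\max_{y\in X}\{d(y)-\eta\pi_{g,z}(y)\}.
\]
Since $\pi_{g,z}\le1$ on $S(g,z)$, we have $\tilde\Psi\ge\Psi-\eta$. Lemma \ref{lem:basic}(b) and the inequality $2t_+\le e^t$ give $\dist(y,S(g,z))\le\frac\eta2\pi_{g,z}(y)$. Hence a maximizer $x$ satisfies $\tilde\Psi\le\Psi-\frac\eta2\pi_{g,z}(x)$. It follows that
\begin{equation}\label{eq:pen}
|\tilde\Psi-\Psi|\le\eta,\qquad \pi_{g,z}(x)\le2,\qquad \dist(x,S(g,z))\le\eta.
\end{equation}

Take $(g,z)=(\bar g,\bar x)$. Put $P=P_g(z)$ and $\lambda=\Lambda\pi_{g,z}(x)\le2\Lambda$, and choose $\|u\|\le1$ with $d(x)=\ell_u(x)$. By \eqref{eq:pen} and Lemma \ref{lem:basic}(a), both $\|x-z\|$ and $\|x-P\|$ are at most $3/\sqrt\rho$. Because $\ell_u\le d$, the point $x$ also maximizes $\ell_u-\eta\pi_{g,z}$ over $X$. For $y\in X$ and $t\in(0,1]$, convexity of $g$ gives
\[
q_{g,z}(x+t(y-x))\le q_{g,z}(x)+t\big[g(y)-g(x)+\rho\ip{x-z}{y-x}\big]+\rho t^2/2.
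\]
Comparing $x$ with $x+t(y-x)$ and letting $t\downarrow0$ yields \eqref{eq:foc}. Therefore
\[
\nu\triangleq\lambda\rho(x-P)=u+\lambda\rho(z-P)-\big(u-\lambda\rho(x-z)\big)
\]
is a signed sum of three vectors that are outward at $x$ or $P$. By \eqref{eq:M}, $\nu^\top M\nu\le CV$.

\noindent\textbf{(Step 4: Resampling.)} Resampling pair $i$ replaces $z$ by $z-a_i/m$ and changes $g$ by a function of oscillation at most $2/m$. By Lemma \ref{lem:basic}(b) and (d), it increases $q_{g,z}(x)$, at the same point $x$, by at most
\[
\delta_i=\frac\rho m\ip{x-P}{a_i}+\frac\rho{2m^2}+\frac2m.
\]
Since $\Lambda/\eta=m\sqrt{2/\rho}$ and $1\le\sqrt\rho\le m$, we have $\Lambda\delta_i/\eta\le\sqrt2\,(3+\frac12+2)<8$. Let $Z=\tilde\Psi(\bar g,\bar x)$. The point $x$ is feasible in the maximum defining $Z^{(i)}$, so
\[
Z-Z^{(i)}\le\eta\pi_{g,z}(x)\big(e^{\Lambda\delta_i/\eta}-1\big)\le e^8\lambda(\delta_i)_+.
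\]
Using $\lambda^2\le8/(\epsilon\rho)$ and $\rho\le m^{3/2}$, we obtain
\[
\sum_i(Z-Z^{(i)})_+^2\le C\Big(\frac{\nu^\top M\nu}m+\frac\rho{m^3}+\frac1{\rho m}\Big)\le\frac{C(V+\tau)}m.
\]
Theorem \ref{thm:ES}.2 gives $\Var[Z]\le C\tau/m$. By \eqref{eq:pen}, $\Var[\Psi(\bar g,\bar x)]\le2\Var[Z]+2\eta^2\le C\tau/m$.
\end{proof}

\section{Sample Complexity of Compromise Decisions: Lower Bounds}\label{sec:lower}

In this section $\epsilon\le\frac1{10}$, $T=X^*_\epsilon$ and $\rho_0=16/\epsilon^2$. All costs below are $1$-Lipschitz, so they satisfy Assumption \ref{as:cost} for every $\gamma$. The one-dimensional instances embed in every $\R^p$.

We use two elementary facts. First, if $W$ is an average of $k$ independent random signs, then $\E W^2=1/k$ and $\E W^4\le3/k^2$, so $\E|W|\ge1/\sqrt{3k}$ by H\"older's inequality. Second, if $\phi$ has slope at least $a\ge0$ on an interval containing the values of $Y$, then $\Var[\phi(Y)]\ge a^2\Var[Y]$.

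\subsection{Bounded Penalty Weights}

\begin{proposition}\label{prop:small}
There are one-dimensional instances with the following properties.
\begin{enumerate}
\item If $\rho\le\rho_0$, then $\E[\Delta_N]\ge c\rho$ and $\Var[\Delta_N]\ge c\rho^2/m$.
\item If $\rho\le12\epsilon$, then $\E[\Delta_N]\ge c/\sqrt N$ and $\Var[\Delta_N]\ge c/N$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both parts $X=[0,1]$, and we compute the right endpoint of the interval $S(\bar f,\bar x)$.

\noindent\textbf{(Proof of Part 1.)} Let $F(x,\xi)=2\epsilon x$, so $T=[0,\frac12]$. Put $\sigma=\frac14\sqrt{2\epsilon/\rho_0}\le\frac14\min\{r,1\}$. Let $\hat x_i$ be $\frac12$ or $\frac12-\sigma$ with equal probability. For a center $z\in[\frac12-\sigma,\frac12]$, the compromise objective is $\frac\rho2(x-z+r^2)^2$ plus a constant. The right endpoint is therefore
\[
s(z)=z-r^2+\sqrt{r^2+(r^2-z)_+^2},
\]
once we check that $s(z)\in[\frac12,1]$. If $z\ge r^2$, then $r\le1/\sqrt2$ and $s(z)=z+r(1-r)\in[z+\frac r4,\frac34]$. If $z<r^2$, then $s(z)$ is the positive root of $s^2+2s(r^2-z)-r^2$, which is nonpositive at $\frac12$ and positive at $1$.

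Thus $\Delta_N=s(\bar x)-\frac12$. Moreover,
\[
s'(z)\ge1-\frac{r^2}{\sqrt{r^2+r^4}}=1-\Big(1+\frac\rho{2\epsilon}\Big)^{-1/2}\ge c\rho\qquad(\rho\le\rho_0).
\]
The claims follow from $s(\frac12-\sigma)\ge\frac12$, $\E\bar x=\frac12-\frac\sigma2$ and $\Var[\bar x]=\sigma^2/(4m)$.

\noindent\textbf{(Proof of Part 2.)} Let $F(x,\xi)=\epsilon(3-\xi)x$ with $\tilde\xi$ a random sign, so $T=[0,\frac13]$. The choice $\hat x_i=\frac16$ is always $\epsilon$-optimal. Let $W$ be the average of all $N$ signs. As $\rho\le12\epsilon$, the compromise objective is minimized at $0$, and the right endpoint $s$ solves
\[
W=3-\frac1s+\frac\rho{2\epsilon}\Big(s-\frac13\Big).
\]
The right side increases in $s$, vanishes at $\frac13$, is at least $1$ at $\frac12$, and has slope at most $15$ in between. So $\Delta_N=(s-\frac13)_+$ is a function of $W_+$ that vanishes at $0$ and has slope at least $\frac1{15}$. By symmetry, $\E W_+=\frac12\E|W|$ and $\Var[W_+]\ge\frac14\Var[W]$.
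\end{proof}

\subsection{Large Penalty Weights and High Dimension}

For large $\rho$, the set $S(g,z)$ is nearly a ball.

\begin{lemma}\label{lem:ball}
Let $\rho\ge\rho_0$. Then $\rho r\ge5$ and $r+2/\rho\le\epsilon/2$. If $g$ is convex and $1$-Lipschitz and $z\in X$, then
\[
X\cap\B(z,r-1/\rho)\subset S(g,z)\subset\B(z,r+2/\rho).
\]
These inclusions also hold with $\R^p$ in place of $X$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:ball}.
\end{proof}

Our remaining instances have the form
\begin{equation}\label{eq:cone}
X=\{(t,y)\in\R\times\R^{p-1}:\|y\|\le t\le\tfrac12\},\qquad F((t,y),\xi)=\tfrac12\big(t+G(y,\xi)\big),
\end{equation}
where $G(\cdot,\xi)$ is convex and $1$-Lipschitz on $\R^{p-1}$ and $G(0,\xi)=0$. The set $X$ has diameter $1$. On $X$, each cost is nonnegative and vanishes at the origin, so $\min f=\min f_i=0$.

Let $G_i$ be the average of $G$ over replication $i$, and let $\hat y_i$ be a function of that replication's samples with $\|\hat y_i\|\le\epsilon/8$. We use the selection rule
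\begin{equation}\label{eq:rule}
\hat x_i=\big(2\epsilon-G_i(\hat y_i)-\tfrac\epsilon4\zeta_i,\ \hat y_i\big),
\end{equation}
where the $\zeta_i$ are independent Bernoulli$(\alpha)$ variables, independent of the samples. With $x_0=(2\epsilon,0)$, we have $\hat x_i\in\B(x_0,\epsilon/2)$ and $\B(x_0,\epsilon)\subset X$. Also $f_i(\hat x_i)\le\epsilon$, so the rule is admissible. It uses the whole tolerance unless $\zeta_i=1$. Put $\bar y=\frac1m\sum_i\hat y_i$ and
\[
\Gamma=\E[G(y,\tilde\xi)]\big|_{y=\bar y}-\frac1m\sum_iG_i(\hat y_i).
\]
The next lemma converts a bias of size $\tau$ into variance.

\begin{lemma}\label{lem:cone}
Let $\rho\ge\rho_0$ and $\tau\in(0,1]$. Suppose that $\Pr\{\Gamma+r/2\ge\epsilon\tau/2\}\ge\frac1{12}$, and take $\alpha=\frac12\max\{\tau,1/m\}$. Then
\[
\E[\Delta_N]\ge c\tau,\qquad \Var[\Delta_N]\ge c\min\{\tau/m,\tau^2\}.
\]
\end{lemma}
\begin{proof}
We show that each $\zeta_i$ translates the compromise set, and then bound the covariance of $\Delta_N$ with $J=\sum_i\zeta_i$.

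\noindent\textbf{(Step 1: Translation.)} By Lemma \ref{lem:ball}, the $\epsilon$-optimal set of the compromise objective over $\R^p$ lies in $\B(\bar x,\epsilon/2)\subset\B(x_0,\epsilon)\subset X$. It therefore equals $S(\bar f,\bar x)$. Let $\mathbf e_0=(1,0)$. Since $\bar f$ is affine along $\mathbf e_0$ with constant slope,
\[
S(\bar f,\bar x)=S_0-\frac{\epsilon J}{4m}\mathbf e_0,
\]
where $S_0$ depends only on the samples. Thus $\Delta_N=D_J$, where $D_k=\Delta(S_0-\frac{\epsilon k}{4m}\mathbf e_0,T)$ and the sequence $D_0,\dots,D_m$ is independent of the $\zeta_i$.

\noindent\textbf{(Step 2: Decrements.)} Let $T'=\{x\in\R^p:f(x)\le\epsilon\}$. Since $x_0\in T'$, projection onto $T'$ maps $\B(x_0,\epsilon)$ into itself. Hence $d=\dist(\cdot,T')$ on that ball. If $x\in T'$ and $s\ge0$, then $f(x-s\mathbf e_0)\le\epsilon-s/2$, so $\B(x-s\mathbf e_0,s/2)\subset T'$. It follows that
\begin{equation}\label{eq:decr}
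D_{k+1}\le\Big(D_k-\frac\epsilon{8m}\Big)_+\qquad(0\le k<m).
\end{equation}
Next, $\bar x+\frac r2\mathbf e_0\in S(\bar f,\bar x)$ by Lemma \ref{lem:ball}, and $d\ge f-\epsilon$. Therefore $D_k\ge\frac12(\Gamma+\frac r2-\frac{\epsilon k}{4m})$. On the event in the hypothesis, $D_k\ge\epsilon\tau/8$ for $k\le m\tau$. If also $k<m$, then \eqref{eq:decr} gives $D_k-D_{k+1}\ge\frac\epsilon8\min\{\tau,1/m\}$.

\noindent\textbf{(Step 3: Moments.)} We have $\E J=\frac12\max\{m\tau,1\}$ and $J$ is an integer, so Markov's inequality gives $\Pr\{J\le m\tau\}\ge\frac12$. This proves the bound on the mean. Let $J'=J-\zeta_1\le J$. All decrements are nonnegative by \eqref{eq:decr}, so
\[
I\triangleq\E[D_{J'}-D_{J'+1}]\ge c\min\{\tau,1/m\}.
\]
By symmetry, $\Cov(\Delta_N,J)=m\Cov(\Delta_N,\zeta_1)=-m\alpha(1-\alpha)I$. Since $\alpha\le\frac12$, the Cauchy--Schwarz inequality gives
\[
\Var[\Delta_N]\ge m\alpha(1-\alpha)I^2\ge c\,m\max\{\tau,1/m\}\min\{\tau,1/m\}^2=c\,\tau\min\{\tau,1/m\}.\qedhere
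\]
\end{proof}

\begin{proposition}\label{prop:large}
There are instances of the form \eqref{eq:cone} with the following properties.
\begin{enumerate}
\item If $\rho\ge\rho_0$ and $p\ge2$, the costs are linear, $\E[\Delta_N]\ge cb$ and $\Var[\Delta_N]\ge c\min\{b/m,b^2\}$.
\item If $\rho\ge\rho_0$ and $p=2^N+1$, then $\E[\Delta_N]\ge cm^{-1/2}$ and $\Var[\Delta_N]\ge cm^{-3/2}$.
\item If $\rho\le1$ and $p=2^N+1$, then $\E[\Delta_N]\ge\epsilon/16$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_{p-1}$ be the coordinate vectors of $\R^{p-1}$.

\noindent\textbf{(Proof of Part 1.)} Let $G(y,\xi)=\xi y_1$ with $\tilde\xi$ a random sign. Let $W_i$ be the average sign in replication $i$, and put $\hat y_i=-\frac\epsilon8\operatorname{sign}(W_i)\mathbf e_1$. Then $\Gamma=\frac\epsilon{8m}\sum_i|W_i|$, so $\E\Gamma\ge\epsilon/(8\sqrt{3n})$ and $\E\Gamma^2\le\epsilon^2/(64n)$. By the Paley--Zygmund inequality, $\Gamma\ge\epsilon/(16\sqrt{3n})$ with probability at least $\frac1{12}$. Lemma \ref{lem:cone} applies with $\tau=b/16$.

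\noindent\textbf{(Proof of Part 2.)} We use the cost of Shalev-Shwartz et al.\ \cite{SSSS}. Let $\tilde\xi$ be uniform on $\{0,1\}^{p-1}$ and let $G(y,\xi)=\|\xi\odot y\|$, where $\odot$ is the coordinatewise product. Jensen's inequality gives $\E G(y,\tilde\xi)\ge\|y\|/2$. The event $A$ that some coordinate vanishes in all $N$ samples has probability $1-(1-2^{-N})^{2^N}\ge\frac12$.

Let $\hat y_i=\frac\epsilon8\mathbf e_j$ for the first coordinate $j$ that vanishes in all samples of replication $i$, and let $\hat y_i=0$ if there is none. Then $G_i(\hat y_i)=0$. On $A$, all $\hat y_i$ have norm $\epsilon/8$ and nonnegative inner products, so $\|\bar y\|\ge\epsilon/(8\sqrt m)$ and $\Gamma\ge\epsilon/(16\sqrt m)$. Lemma \ref{lem:cone} applies with $\tau=1/(8\sqrt m)$.

\noindent\textbf{(Proof of Part 3.)} Use the same costs, but select $\hat x_i=0$. The compromise problem then has optimal value $0$. On $A$, let $j$ be a coordinate that vanishes in all samples, and put $x=\frac32\epsilon(1,\mathbf e_j)\in X$. Its compromise objective is $\frac34\epsilon+\frac94\rho\epsilon^2\le\epsilon$, while $f(x)=\frac98\epsilon$. Hence $\Delta_N\ge\epsilon/8$ on $A$.
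\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{(Upper bounds.)} For $\rho\le1$, use \eqref{eq:mean}, \eqref{eq:smallrho} and $\Delta_N\le1$. For $\rho\ge1$ in Part 1, \eqref{eq:mean} gives $\E[\Delta_N^2]=O(b^2)$. This settles the mean, and also the variance when $b\le1/m$. When $b>1/m$, Theorem \ref{thm:fixed} gives variance $O(b/m)$, because $\E[d(\hat x_1)]\le\E\omega_1/\epsilon=O(n^{-1/2})$. For $\rho\ge1$ in Part 2, combine Theorem \ref{thm:free} with Lemma \ref{lem:beta}.

\noindent\textbf{(Lower bounds.)} For $\rho\le12\epsilon$, the two instances of Proposition \ref{prop:small} supply the two terms of each sum. For $12\epsilon\le\rho\le\rho_0$, all the stated means have order $1$ and all the stated variances have order $1/m$, so Proposition \ref{prop:small}.1 suffices. The mean in Part 2 for $\rho\le1$ is Proposition \ref{prop:large}.3. For $\rho\ge\rho_0$, Proposition \ref{prop:large}.1 proves Part 1, and also Part 2 when $b\ge m^{-1/2}$. When $b<m^{-1/2}$, Part 2 follows from Proposition \ref{prop:large}.2.
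\end{proof}

\section{Cutting-Plane Algorithms for Compromise Decision Problems}\label{sec:cuts}

A decomposition algorithm returns a piecewise linear model in place of $f_i$. We consider the scheme of \cite[Section 4]{DS} with the tolerances recommended there, for $\gamma=1$ and cuts of bounded slope.

\begin{condition}[Augmented cutting-plane models]\label{cond:cuts}
Replication $i$ returns a convex piecewise linear function $\hat f_i\le f_i$ and a minimizer $\hat x_i$ of $\hat f_i$ with $f_i(\hat x_i)-\hat f_i(\hat x_i)\le\epsilon$. The replications use the same rule and are independent. The augmented model $\check f_i$ is the maximum of $\hat f_i$ and one tangent cut of $f_i$ at each of $\hat x_1,\dots,\hat x_m$. All affine pieces have slope of norm at most $1$.
\end{condition}

Each $\hat x_i$ is $\epsilon$-optimal for $f_i$, so Assumption \ref{as:sample} still holds. Put $\check f=\frac1m\sum_i\check f_i$ and $\check\Delta_N=\Psi(\check f,\bar x)$ with $T=X^*_\epsilon$. Diao and Sen obtain the bounds \eqref{eq:DS} for $\check\Delta_N$ too, and expect the two methods to be equally reliable. The exact orders differ, because one unusual candidate can alter all $m$ augmented models.

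\begin{theorem}\label{thm:cuts}
Fix $\epsilon\le\frac1{10}$ and $p\ge2$, and let $\gamma=1$ and $\rho\ge\rho_0$. With suprema over all instances and algorithms satisfying Condition \ref{cond:cuts}, and constants depending only on $(\epsilon,p)$,
\[
\sup\E[\check\Delta_N]\asymp b,\qquad \sup\Var[\check\Delta_N]\asymp\min\{b/m,b^2\}+\rho^{-2}.
\]
In every dimension, $\E[\check\Delta_N]\le Cb_\infty$ and $\Var[\check\Delta_N]\le C(b_\infty/m+\rho^{-2})$.
\end{theorem}
\begin{proof}
The augmented models are dependent, so we compare them with the zero model. We then show that the error of this comparison is attained.

\noindent\textbf{(Step 1: Upper bounds.)} We have $S(0,z)=X\cap\B(z,r)$. Moving points toward $z$ keeps them in $X$, so Lemma \ref{lem:ball} gives $|\check\Delta_N-\Psi(0,\bar x)|\le2/\rho$. Hence $\Var[\check\Delta_N]\le2\Var[\Psi(0,\bar x)]+8/\rho^2$. The bounds for $\Psi(0,\bar x)$ follow as in Theorem \ref{thm:main}, from \eqref{eq:path} and Theorems \ref{thm:fixed} and \ref{thm:free} with $g_i=0$.

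\noindent\textbf{(Step 2: The SAA terms.)} In Proposition \ref{prop:large}.1, take $\hat f_i=0$. Condition \ref{cond:cuts} holds, and $\check f_i=f_i$ on $X$ because $f_i$ is linear and nonnegative. So $\check\Delta_N=\Delta_N$.

\noindent\textbf{(Step 3: The term $\rho^{-2}$.)} Let $X=[0,1]$ and $F(x,\xi)=\max\{x/2,x-\epsilon\}$, so $T=[0,2\epsilon]$. Take $\hat f_i=0$. Let $\hat x_i=2\epsilon$ with probability $1/m$, and $\hat x_i=2\epsilon-\delta$ otherwise, for a small $\delta>0$. Form the cuts with right derivatives.

If no candidate equals $2\epsilon$, then $\check f(x)=x/2$. If exactly one does, then $\check f=f$. Each event has probability at least $\frac14$. Solving for the right endpoint of $S$ shows that, as $\delta\downarrow0$, the values of $\check\Delta_N$ on these two events tend to
\[
r-\frac1{2\rho}\qquad\text{and}\qquad\sqrt{r^2+\frac3{4\rho^2}}-\frac1\rho\le r-\frac3{4\rho},
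\]
where we used $\rho r\ge5$. For small $\delta$ they differ by at least $1/(5\rho)$, so $\Var[\check\Delta_N]\ge1/(400\rho^2)$.
\end{proof}

With $\rho=n$, the worst-case variance thus stays of order at least $n^{-2}$ however many replications are run. The choice $\rho\ge\max\{\rho_0,N\}$ restores the SAA rate.

\section{Stochastic Decomposition for Compromise Decision Problems}\label{sec:sd}

For two-stage quadratic programs with a unique solution $x^*$, the analysis in \cite[Section 5]{DS} uses two properties of SD. Each replication returns a convex Lipschitz model built from its own samples alone. Its incumbent satisfies $\E\|\hat x_i-x^*\|\le K_0/n$ for large $n$, a bound quoted there from \cite{LS}. The resulting variance bound is $O(1/(mn)+1/n^2)$ \cite[Theorem 5.6]{DS}. We take the same two properties as hypotheses, after normalization, and remove the second term.

\begin{theorem}\label{thm:sd}
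Let $T=\{x^*\}$, $m\ge2$, and let $(g_i,\hat x_i)$ be i.i.d.\ in $\G\times X$ with $\E\|\hat x_1-x^*\|\le K_0/n$. If $\rho\ge\max\{1,Kn^2\}$, then
\[
\E[\Psi(\bar g,\bar x)]=O\Big(\frac1n\Big),\qquad \Var[\Psi(\bar g,\bar x)]=O\Big(\frac1{mn}\Big),
\]
with constants depending only on $(\epsilon,p,K_0,K)$.
\end{theorem}
\begin{proof}
The mean follows from Lemma \ref{lem:basic}(a) and convexity of $d$. For $m\ge n$, the variance bound follows from Theorem \ref{thm:fixed}. For $m<n$, Lemma \ref{lem:basic}(a) gives $\Var[\Psi(\bar g,\bar x)]\le2\Var[d(\bar x)]+8/\rho$. Here $8/\rho\le8/(Kmn)$, and
\[
\Var[d(\bar x)]\le\E\|\bar x-\E\bar x\|^2\le\frac1m\E\|\hat x_1-x^*\|^2\le\frac{K_0}{mn}.\qedhere
\]
\end{proof}

\section{Conclusion}

We have found the worst-case reliability of SAA-based compromise decisions for every number of replications, sample size and penalty weight. Replication always drives the variance to zero. For $\rho\ge Kn$ in fixed dimension, the worst-case gain begins at $m\asymp\sqrt n$, while the worst-case mean stays of order $n^{-1/2}$.

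The results also guide the choice of $\rho$. In fixed dimension with exact SAA models, $\rho\le N^{-1/2}$ is best up to constants and gives the pair $(N^{-1/2},N^{-1})$. In very high dimension that choice fails, and any $\rho\ge\min\{m,n\}$ attains the best possible order of the mean. With augmented cutting-plane models, $\rho$ should grow with $m$ as well as with $n$.

Two questions remain open. We have not optimized the dependence of the constants on $\epsilon$. We also do not know the exact interpolation between the two parts of Theorem \ref{thm:main} when $p$ grows moderately with $m$ and $n$.

\appendix
\section{Some Proofs}

\subsection{Proof of Lemma \ref{lem:level}}\label{app:level}
Let $a=(\phi(x)-\min\phi-\epsilon)_+$. By convexity, $y=x_\phi+\frac\epsilon{\epsilon+a}(x-x_\phi)$ lies in $A$, and $\|x-y\|=\frac a\epsilon\|y-x_\phi\|\le aR/\epsilon$. The second claim follows from the first and the pointwise inequality
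\begin{equation}\label{eq:osc}
\big|(\phi-\min\phi)-(\phi'-\min\phi')\big|\le\osc(\phi-\phi').
\end{equation}
This holds because $\min\phi-\min\phi'$ lies between the infimum and the supremum of $\phi-\phi'$.\qed

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}
Let $Z_x=k^{-1/2}\sum_j(F(x,\tilde\xi_j)-f(x))$. By Hoeffding's lemma, $\E e^{t(Z_x-Z_y)}\le\exp(t^2\|x-y\|^{2\gamma}/2)$ for all $t$. For a centered process with continuous paths and such increments, Dudley's inequality \cite[Section 13.1]{BLM} bounds $\E\sup_{x,y}(Z_x-Z_y)$ by an absolute multiple of $\int_0^1\sqrt{\log\mathcal N(s)}\,ds$. Here $\mathcal N(s)\le(3s^{-1/\gamma})^p$ is the covering number of $X$ in the metric $\|x-y\|^\gamma$. Thus $\E\omega$ is at most an absolute multiple of $\sqrt{p/(\gamma k)}$. Changing one sample changes $\omega$ by at most $2/k$, so $\Var[\omega]\le1/k$ by Theorem \ref{thm:ES}.3.\qed

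\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}
(a) Strong convexity gives $q_{g,z}(x)\ge\frac\rho2\|x-P\|^2-\epsilon$. Also $v_g(z)\le g(z)$, so $x\in S(g,z)$ implies $\frac\rho2\|x-z\|^2\le1+\epsilon\le2$.

(b) Apply Lemma \ref{lem:level} with $R=r$, and \eqref{eq:osc}.

(c) Apply the second claim of Lemma \ref{lem:level} in both directions, with $R=\min\{r,1\}$, and use that $d$ is $1$-Lipschitz. Replacing $z$ by $z'$ changes the objective by an affine function of oscillation at most $\rho\|z-z'\|$.

(d) The first inequality is the optimality condition for $P$. Add it to
\[
\tfrac\rho2\|y-z'\|^2\ge\tfrac\rho2\|P-z\|^2+\rho\ip{P-z}{(y-z')-(P-z)}
\]
and minimize over $y\in X$ to obtain the second.\qed

\subsection{Proof of Lemma \ref{lem:ball}}\label{app:ball}
For $\rho\ge16/\epsilon^2$, we have $\rho r\ge\sqrt{32/\epsilon}\ge5$ and $r+2/\rho\le\epsilon/\sqrt8+\epsilon/8\le\epsilon/2$. The Lipschitz property gives $g(z)-\frac1{2\rho}\le v_g(z)\le g(z)$. With $s=\|x-z\|$, it follows that
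\[
\frac\rho2s^2-s-\epsilon\le q_{g,z}(x)\le\frac\rho2\Big(s+\frac1\rho\Big)^2-\epsilon.
\]
The right side is nonpositive for $s\le r-1/\rho$, and the left side is positive for $s>r+2/\rho$.\qed

\end{document}
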